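\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the prediction error of $L^2$-optimal autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the AR($p$) model nearest to a stationary process in the $L^2$ norm of the Wold coefficients. When its predictor is applied to the process, the error is at most $\exp(o(\sqrt p))$. We show that this rate is sharp for a generic process with a continuous, zero-free transfer function, and hence for processes arbitrarily close to white noise. We also find the smoothness at which the failure stops. A modulus of continuity $o(1/\log(1/t))$ makes the nearest model eventually unique and its predictor asymptotically optimal. A modulus $O(1/\log(1/t))$ allows errors $\exp(p^\gamma)$ for any $\gamma<1/2$.
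\end{abstract}

\section{Introduction}

This paper determines how well one can predict with an autoregressive model fitted in the $L^2$ norm of Ganesh, Bose and Rajagopalan \cite{GBR}. They drive a model $Y_t$ by the innovations of the true process $X_t$, and propose to choose the model that minimizes $\|X_t-Y_t\|_2$. In support of this they prove \cite[Theorem 3]{GBR}, which for unit innovation variance reads
\begin{equation}\label{eq:GBR}
\|\hat Y_t-X_t\|_2\le 1+\|X_t-Y_t\|_2 .
\end{equation}

Here $\hat Y_t$ is computed from the past of $Y$. That requires the true innovations, and so a knowledge of the true process. A forecaster applies the fitted coefficients to the past of $X$ instead. The table in \cite{GBR} sets the bound beside predictors of this second kind, and the authors suggest that \eqref{eq:GBR} may have a wider, approximate validity.

We test this in a favorable setting. The process is fixed and known, the model is the global minimizer of the distance, and the order $p$ tends to infinity. The right side of \eqref{eq:GBR} then tends to $1$. The forecaster's error can nevertheless exceed $\exp(\delta_p\sqrt p)$ for infinitely many $p$, however slowly $\delta_p$ tends to zero (Theorem \ref{thm:generic}). This matches an upper bound valid for every purely non-deterministic process (Theorem \ref{thm:upper}). It happens with spectral densities that are continuous and uniformly as close to a constant as we please.

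There is also a positive result. A form of \eqref{eq:GBR} holds for the forecaster's error if the transfer function is zero-free on the closed disc and either has summable coefficients or satisfies the Dini--Lipschitz condition (Theorem \ref{thm:positive}). The little $o$ in that condition cannot be replaced by a big $O$ (Theorem \ref{thm:sharp}).

The main obstacle is that the fitting problem is not convex. It is easy to find a nearby model that predicts badly, but we must show that the \emph{nearest} one does. Theorem \ref{thm:test} gives a test for global optimality whose constant depends on neither the order nor the model.

\section{Literature Review}

The distance in \cite{GBR} goes back to a remark of Piccolo \cite{Piccolo}. In filter design it is the squared impulse response error, and the alternative of minimizing the residual of the difference equation is classical \cite{MR}. For autoregressions that alternative gives the Yule--Walker predictor, whose error always decreases to the innovation standard deviation. Convergence of its coefficients under summability assumptions is due to Baxter \cite{Baxter}; see also \cite{DMG}.

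Known growth phenomena for Yule--Walker polynomials concern their supremum norms and related integrals. For a density bounded below the supremum norm is $o(\sqrt p)$, which is sharp \cite{ADT}, and it can be unbounded for a continuous positive density \cite{Amb}. In the Szeg\H{o} class it is $\exp(o(\sqrt p))$. Denisov and Kupin \cite{DK} show that this is sharp even for the entropy integrals, using measures with point masses. Our Theorem \ref{thm:upper} adapts the standard upper estimate recalled there. Their lower bound does not carry over, since in our problem the model varies with $p$ through a nonlinear minimization.

For rational approximation in $H^2$, uniqueness criteria are known for type $(m,n)$ with $m\ge n-1$ \cite{BSW}, and eventual uniqueness is known for certain Cauchy transforms \cite{BY}. Lower bounds on the approximation error appear in \cite{BCQ,BBCCZ}. These works allow a free numerator. We have type $(0,p)$, and our concern is the size of the optimal denominator. We know of no earlier result deciding whether these optimal models give consistent predictors.

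We borrow several classical devices. Sums of $z^j/j$ come from Fej\'er's example of a divergent Fourier series, and the Dini--Lipschitz condition is the familiar threshold in that linear problem \cite{Zyg}. Outer functions that imitate a singular inner function are a standard source of discontinuity in spectral factorization; see \cite{ESS} for that topic. Theorem \ref{thm:positive} uses the Gohberg--Semencul formula \cite{GS} and a multiplier estimate for BMO \cite{Ste}, both of which we verify in the form needed.

\section{Preliminaries}

Let $X_t=h(L)\epsilon_t$ be the Wold representation of a real, purely linearly non-deterministic process, where $L$ is the lag operator and $\epsilon_t$ has variance one. Thus $h\in H^2$ is outer and $h(0)=1$. Transfer functions and models have real coefficients throughout. Norms and integrals on the unit circle $\T$ use normalized arc length, and formulas containing conjugates are read on $\T$.

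Let $\cQ_p$ be the set of polynomials of degree at most $p$ with $q(0)=1$ and no zeros in the closed unit disc. The AR($p$) model $q(L)Y_t=\epsilon_t$ satisfies $\|X_t-Y_t\|_2=\|h-1/q\|_2$. We put
\[
d_p(h)=\min_{q\in\cQ_p}\|h-1/q\|_2
\]
and call any minimizer \emph{optimal of order $p$}.

The minimum is attained. Indeed, $\cQ_p$ has bounded coefficients, so a minimizing sequence has a limit point $q$. By Hurwitz's theorem $q$ has no zeros in the open disc. By Fatou's lemma $\|h-1/q\|_2$ is at most the infimum, which also excludes zeros on $\T$. Moreover $d_p(h)\to0$, since $h(rz)\to h$ in $H^2$ as $r\uparrow1$, and the Taylor series of $1/h(rz)$ converges uniformly on the closed disc.

The model's predictor, applied to the data, is $(1-q(L))X_t$. Its root mean square error is
\[
\sigma_h(q)=\|qh\|_2\ge1 .
\]

Let $\cS$ be the set of transfer functions that are continuous and zero-free on the closed disc, with the uniform metric. It is an open subset of a closed affine subspace of the disc algebra. So it is a Baire space, and the polynomials in it are dense. For $h\in\cS$ and $\deg q\le p$, the Cauchy--Schwarz inequality gives
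\begin{equation}\label{eq:point}
\sigma_h(q)\ge \frac{|q(1)|}{\sqrt{p+1}}\,\min_\T|h| .
\end{equation}
We write $\omega_f$ for the modulus of continuity of $f$ on $\T$.

The \emph{spectrum} of a function is the set of indices of its nonzero Fourier coefficients, and $P_I$ keeps the coefficients with indices in $I$. If $I$ is an interval of $m$ integers, its Dirichlet kernel has $L^1$ norm $O(\log(m+1))$, which bounds $P_I$ on $L^\infty$.

Finally, for $0\le m<n$ let
\[
\chi_{m,n}(z)=\frac1\Lambda\sum_{m<j\le n}\frac{z^j}{j},\qquad \Lambda=\sum_{m<j\le n}\frac1j .
\]
On the closed disc $\chi=\chi_{m,n}$ satisfies
\begin{equation}\label{eq:chi}
|\chi|\le\chi(1)=1,\qquad |\chi'|\le n,\qquad |\im\chi|\le\frac4\Lambda,\qquad |(1-z)\chi|\le\frac{2}{(m+1)\Lambda}.
\end{equation}
The third bound follows from the classical inequality $|\sum_{j\le n}j^{-1}\sin jt|\le2$, and the fourth from summation by parts.

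\section{$L^2$-Optimal Models}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
For every outer $h\in H^2$ with $h(0)=1$, and every choice of optimal polynomials $q_p$, we have $\log\sigma_h(q_p)=o(\sqrt p)$.
\end{theorem}

\begin{proof}
Let $\alpha_1,\dots,\alpha_p$ be the partial autocorrelations of the process $q_p(L)^{-1}\epsilon_t$, and let $v_k$ be its prediction error variance from $k$ past values. The Durbin--Levinson (Szeg\H{o}) recursion \cite[Ch.~1]{Simon} gives
\[
v_k=v_{k-1}(1-\alpha_k^2),\qquad v_p=1,\qquad \|q_p\|_\infty\le\prod_{j\le p}(1+|\alpha_j|).
\]
Fix a polynomial $w$ of degree $k$ with $w(0)=1$. For $p>k$,
\[
\sum_{k<j\le p}\alpha_j^2\le\log v_k\le2\log\|w/q_p\|_2 .
\]
Hence $\log\|q_p\|_\infty\le k+(2p\log\|w/q_p\|_2)^{1/2}$. Since $1/q_p\to h$ in $H^2$,
\[
\limsup_{p\to\infty}p^{-1/2}\log\|q_p\|_\infty\le(2\log\|wh\|_2)^{1/2}.
\]
As $h$ is outer, $\|wh\|_2$ can be made arbitrarily close to $1$. Now use $\sigma_h(q_p)\le\|q_p\|_\infty\|h\|_2$.
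\end{proof}

The next theorem lets us choose the model first, and then find processes for which it is optimal.

\begin{theorem}\label{thm:test}
Let $q\in\cQ_p$ and $b=z^p\bar q/q$. Let $y$ have real Fourier coefficients, spectrum in $(-p,\infty)$, and $\|y\|_\infty\le1/8$. Put
\begin{equation}\label{eq:test}
h=\frac1q+P_{\ge1}\Big(\frac{yb^2}{q}\Big).
\end{equation}
Then $q$ is the unique optimal polynomial of order $p$ for $h$. Moreover, if $\tilde q$ is optimal of order $p$ for some $\tilde h\in H^2$, then
\begin{equation}\label{eq:stable}
\|1/\tilde q-1/q\|_2\le4\|\tilde h-h\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $g=1/q$, $k=1/\tilde q$, $D=\|k-g\|_2$ and $c=z^pk/\bar k$. Both $b=z^pg/\bar g$ and $c$ are finite Blaschke products. Since $z^py\in zH^\infty$,
\[
\int ybc\,g\,(\bar k-\bar g)=\int z^py\,g\,(bk-cg)=0 .
\]
As $k-g\in zH^2$, it follows that
\[
\langle h-g,k-g\rangle=\int yb^2g\,(\bar k-\bar g)=\int yb\,(b-c)\,g\,(\bar k-\bar g).
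\]
Pointwise on $\T$,
\[
|g|\,|b-c|=2|g|\,|\sin(\arg k-\arg g)|\le2|k-g| .
\]
Thus $|\langle h-g,k-g\rangle|\le D^2/4$. By optimality of $\tilde q$,
\[
0\ge\|\tilde h-k\|_2^2-\|\tilde h-g\|_2^2=D^2-2\re\langle\tilde h-g,k-g\rangle\ge\tfrac12D^2-2D\|\tilde h-h\|_2 .
\]
This proves \eqref{eq:stable}. Taking $\tilde h=h$ proves the first assertion.
\end{proof}

The coefficients of $\tilde q$ are polynomials in the first $p+1$ Taylor coefficients of $1/\tilde q$. So \eqref{eq:stable} has the following consequence, which we call \emph{persistence}. If $\sigma_h(q)>M$ in Theorem \ref{thm:test}, then $\sigma_{\tilde h}(\tilde q)>M$ for every $\tilde h$ in some $H^2$ neighborhood of $h$ and every $\tilde q$ that is optimal of order $p$ for $\tilde h$.

\section{Divergent Predictors}

We first modify a model near $z=1$ so that its denominator becomes very large there.

\begin{lemma}\label{lem:peak}
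Let $0<s\le1/60$ and
\[
U(z)=\frac{sz}{1-(1-N^{-1/2})z}.
\]
Let $a$ be a real polynomial with $a(0)=1$ and $1/N\le|a|\le N$ for $|z|\le1+1/(2\sqrt N)$. Let $A$ be the Taylor polynomial of $e^U/a$ of degree $\lfloor N/4\rfloor$. If $N$ exceeds an absolute constant, then on the closed unit disc
\begin{gather*}
A=(1+\theta)e^U/a,\qquad |\theta|+|\theta'|\le1/N,\qquad |U|\le\frac{2s}{|1-z|},\qquad |U'|\le N,\\
|1/A|\le2|a|,\qquad A(1)\ge\frac{e^{s\sqrt N}}{2a(1)} .
\end{gather*}
The function $\xi=z^N\bar A/A$ is a finite Blaschke product with $\xi(1)=1$ and spectrum in $[3N/4,\infty)$.
\end{lemma}

\begin{proof}
Put $r=1-N^{-1/2}$. On the closed unit disc we have $|1-z|\le2|1-rz|$, $U'=s/(1-rz)^2$ and $\re U\ge-s/(1+r)$. Also $U(1)=s\sqrt N$.

On the larger disc $|U|\le3s\sqrt N\le\sqrt N/20$. By Cauchy's estimate, the $j$th coefficient of $e^U/a$ has modulus at most $N\exp(\sqrt N/20-j/(3\sqrt N))$. The discarded tail and its derivative are therefore at most $N^Ce^{-\sqrt N/30}$ on the unit disc, with $C$ absolute. Now $-\theta$ is this tail times $ae^{-U}$, and $ae^{-U}$ and its derivative are bounded there by a fixed power of $N$. This gives the bound on $\theta$. In particular $A$ has no zeros in the closed disc, and the remaining assertions follow.
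\end{proof}

The factor $e^{-U}$ makes a uniformly small change to $a$ provided $a$ is already small near $1$. So we first arrange that the optimal model is small near $1$ although the process is not. This is possible because the projection in \eqref{eq:test} is unbounded on $L^\infty$.

\begin{theorem}\label{thm:generic}
Let $\delta_p>0$ tend to zero. There is a dense $G_\delta$ set of $h\in\cS$ with the following property. For infinitely many $N$, every optimal polynomial $q_p$ of every order $p\in[N,3N/2]$ satisfies
\begin{equation}\label{eq:bad}
\sigma_h(q_p)>\exp(\delta_p\sqrt p).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal U_N$ be the interior of the set of $h\in\cS$ for which \eqref{eq:bad} holds for all optimal polynomials of these orders. By Baire's theorem it suffices to show that every neighborhood of a polynomial $h_0\in\cS$ meets $\mathcal U_N$ for all large $N$. Implied constants in this proof depend only on $h_0$.

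Fix $0<\eta<1/8$, and put
\[
x=(1-\eta)\chi_{0,n},\qquad a=h_0(1-x),\qquad y=\frac{x-\bar x}{\eta^2(1-x)} .
\]
Then $a\in\cS$, $a(1)=\eta h_0(1)$, and $y$ has spectrum in $[-n,\infty)$. Fix $n$ so large that
\begin{equation}\label{eq:nchoice}
\|y\|_\infty\le\eta,\qquad\|x-\bar x\|_\infty\le\eta,\qquad\|P_{\ge1}(h_0\bar x)\|_\infty\le\eta .
\end{equation}
The first two conditions can be met by \eqref{eq:chi}, since $|1-x|\ge\eta$. The third can be met because $P_{\ge1}(h_0\bar x)$ has at most $\deg h_0$ terms, each $O(1/\log n)$.

Now let $N\to\infty$, and apply Lemma \ref{lem:peak} with $s=2\sup_{p\ge N}\delta_p+N^{-1/4}$. Set
\[
q=A+\eta z^N\bar A=A(1+\eta\xi)\in\cQ_N,\qquad b=\frac{z^N\bar q}{q}=\frac{\eta+\xi}{1+\eta\xi},
\]
and define $h$ by \eqref{eq:test}. Thus
\begin{equation}\label{eq:three}
h=\frac1q+\frac{yb^2}{q}-P_{[-n,0]}\Big(\frac{yb^2}q\Big),
\end{equation}
which is continuous on $\T$. We estimate the three terms uniformly on $\T$.

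Since $s\to0$, we have $1/A\to a$ uniformly outside any neighborhood of $1$. Everywhere $|1/A-a|\le3|a|$, and $a(1)=O(\eta)$. Hence $1/q=1/A+O(\eta)=a+O(\eta)$ for large $N$. The second term of \eqref{eq:three} is $O(\eta)$ by \eqref{eq:nchoice}.

For the third term, note that $b^2/q-\eta^2/A\in\xi H^\infty$. So once $3N/4>n$,
\[
P_{[-n,0]}(yb^2/q)=P_{[-n,0]}(\eta^2y/A).
\]
The right side has a fixed number of coefficients. By dominated convergence it tends uniformly to
\[
P_{[-n,0]}\big(h_0(x-\bar x)\big)=-h_0\bar x+P_{\ge1}(h_0\bar x)=-h_0x+O(\eta).
\]
Altogether, for large $N$,
\[
h=a+h_0x+O(\eta)=h_0+O(\eta).
\]
If $\eta$ is small, the maximum principle puts $h$ in $\cS$ and in the prescribed neighborhood, with $\min_\T|h|\ge\frac12\min_\T|h_0|$.

Let $N\le p\le3N/2$. Regarding $q$ as an element of $\cQ_p$ replaces $b$ by $z^{p-N}b$. If we also replace $y$ by $z^{-2(p-N)}y$, then $h$ is unchanged. The new $y$ has spectrum in $(-p,\infty)$ as soon as $N>2n$. By Theorem \ref{thm:test}, the same $q$ is the unique optimum at all these orders.

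Finally, $q(1)\ge A(1)\ge e^{s\sqrt N}/(2a(1))$ and $s\sqrt N\ge\delta_p\sqrt p+N^{1/4}$. So \eqref{eq:point} gives \eqref{eq:bad} for large $N$. By persistence, $h\in\mathcal U_N$.
\end{proof}

In particular, \eqref{eq:GBR} cannot be extended to $\sigma_h(q_p)$ by inserting a constant depending on the process, or any power of $p$. The failure belongs to the fitting criterion. For every $h\in\cS$ the Yule--Walker predictors have errors tending to $1$, and so do the predictors obtained by simply truncating $1/h$, which correspond to the Pad\'e model of \cite{GBR}.

\section{Model Identification under Smoothness}

We now find how much regularity makes the optimal model a good predictor. To reach the exact threshold we need an algebra norm in which $P_{[1,p]}$ is bounded, and which exceeds the uniform norm by at most one factor of $\log p$.

For a function on $\T$, let $\|f\|_*$ be $\|f\|_1$ plus the supremum, over arcs $I$, of the mean of $|f(\zeta)-f(\zeta')|$ on $I\times I$. This is a BMO norm. We use three standard facts \cite[Ch.~VI]{Garnett}:
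\begin{itemize}
\item $P_{\ge1}$ and $P_{\le0}$ are bounded from $L^\infty$ to BMO.
\item $|\langle f,w\rangle|\le C\|f\|_*\|w\|_1$ for every trigonometric polynomial $w$ with spectrum in $[0,\infty)$ or in $(-\infty,0]$ (Fefferman's inequality).
\item The mean of $|f|$ on an arc of length $t$ is at most $C\|f\|_*\log(20/t)$.
\end{itemize}
For $p\ge3$ and $f\in C(\T)$, define
\[
\tn f=\inf\sum_k\big(\|f_k\|_\infty+\|f_k\|_*\log p\big),
\]
where the infimum is over finite representations $f=\sum_{k\in\mathbb Z}z^{kp}f_k$ with $f_k\in C(\T)$.

\begin{lemma}\label{lem:norm}
The following hold with an absolute constant $C$.
\begin{itemize}
\item[(a)] $\|f\|_\infty\le\tn f=\tn{\bar f}\le4\|f\|_\infty\log p$, and $\tn{fg}\le\tn f\,\tn g$.
\item[(b)] If $\|w\|_\infty\le M$ and $\omega_w(t)\le M/\log(20/t)$ for $0<t\le2\pi$, then $\tn{wf}\le CM\tn f$.
\item[(c)] $\tn{P_{(jp,(j+1)p]}f}\le C\tn f$ for every integer $j$.
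\item[(d)] $\|P_If\|_\infty\le C\tn f$ for every interval $I$ of at most $p^2$ integers.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\|f\|_*\le3\|f\|_\infty$ and $\|fg\|_*\le\|f\|_\infty\|g\|_*+\|g\|_\infty\|f\|_*$. For (b), on an arc of length $t$ we have
\[
|(wf)(\zeta)-(wf)(\zeta')|\le M|f(\zeta)-f(\zeta')|+\omega_w(t)|f(\zeta')| .
\]
The third fact gives $\|wf\|_*\le CM\|f\|_*$, and we apply this to each $f_k$.

In (c) we may take $j=0$, since multiplication by $z^p$ is an isometry. If $w$ has spectrum in $[1,p]$, then every $z^{-kp}w$ has one-sided spectrum. Fefferman's inequality gives $|\langle f,w\rangle|\le C\tn f\,\|w\|_1/\log p$. By the Hahn--Banach theorem there is $u$ with $P_{[1,p]}u=P_{[1,p]}f$ and $\|u\|_\infty\le C\tn f/\log p$. Let $F$ be the Fej\'er mean with multiplier $(1-|i|/p)_+$. Comparing coefficients,
\[
P_{[1,p]}u=f_0+z^pf_1,\qquad f_0=P_{\ge1}Fu,\qquad f_1=P_{\le0}F(z^{-p}u).
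\]
Each of $f_0,f_1$ has BMO norm at most $C\|u\|_\infty$ and uniform norm at most $C\|u\|_\infty\log p$. This proves (c).

For (d), write $P_I(z^{kp}f_k)=z^{kp}P_{I-kp}f_k$ and split $I-kp$ at $0$. Fefferman's inequality, applied to the two Dirichlet kernels, bounds this by $C\|f_k\|_*\log p$.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $h\in\cS$. Suppose that $\omega_h(t)=o(1/\log(1/t))$ as $t\to0$, or that the Wold coefficients are absolutely summable. Then the optimal polynomial $q_p$ is unique for all large $p$, it converges uniformly to $1/h$, and
\begin{equation}\label{eq:positive}
\sigma_h(q_p)^2\le1+\big(\|1/h\|_\infty^2+o(1)\big)\,d_p(h)^2 .
\end{equation}
\end{theorem}

\begin{proof}
We construct a critical point near $1/h$ and then apply Theorem \ref{thm:test}. Constants may depend on $h$ but not on $p$.

Let $A$ be the Fej\'er mean of $1/h$ of degree $\lfloor p/2\rfloor$. It lies in $\cQ_p$ for large $p$. Put $E=Ah-1$ and $\lambda=\tn E$. Under the first hypothesis,
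\[
\|E\|_\infty\le C\omega_h(p^{-1/2})+Cp^{-1/2}=o(1/\log p),
\]
so $\lambda\to0$. Also $\omega_A+\omega_{1/A}\le C\omega_h$. By (b), multiplication by $A^{\pm1}$ or $\bar A^{\pm1}$ is bounded in $\tn\cdot$, uniformly in $p$.

Under the second hypothesis, let $\tn\cdot$ denote instead the $\ell^1$ norm of the Fourier coefficients. The same two conclusions follow from Wiener's lemma. This norm is also submultiplicative, invariant under conjugation and at least $\|\cdot\|_\infty$, and it satisfies (c) and (d). Nothing else about the norm is used below.

Let $V$ be the real span of $z,\dots,z^p$, let $\Pi=P_{[1,p]}$, and let $Q=A^2$. For $f\in V$ define
\[
Jf=Q\,\Pi(\bar Qf)-\bar Q\,P_{(p,2p]}(Qf)=\bar Q\,\Pi(Qf)-Q\,P_{\le0}(\bar Qf).
\]
The first expression has spectrum in $[1,\infty)$ and the second in $(-\infty,p]$, so $Jf\in V$. By (c), $\tn{Jf}\le C\tn f$. Since $1/Q\in H^\infty$ and
\[
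|Q|^{-2}Jf=f-\frac{P_{\le0}(\bar Qf)}{\bar Q}-\frac{P_{(p,2p]}(Qf)}{Q},
\]
we have $\Pi(|A|^{-4}Jf)=f$.

For small $r\in V$ put $q=A+r$, $v=r/A$ and
\[
W(r)=\frac{h-1/q}{\bar q^{\,2}}=\frac1{A\bar A^2}\cdot\frac{E+v/(1+v)}{(1+\bar v)^2}.
\]
Expanding in powers of $v$ and $\bar v$ shows that, when $\tn v\le1/2$,
\[
\tn{W(r)-|A|^{-4}r}\le C\big(\lambda+\tn r^2\big).
\]
So for a suitable $C_1$ and all large $p$, the continuous map $r\mapsto-J\Pi\big(W(r)-|A|^{-4}r\big)$ sends the ball $\{r\in V:\tn r\le C_1\lambda\}$ into itself. By Brouwer's theorem it has a fixed point. At that point $W=W(r)$ satisfies
\[
\Pi W=0,\qquad\tn W\le C\lambda .
\]
Moreover $q\to1/h$ uniformly on the closed disc, so $q\in\cQ_p$ for large $p$.

We claim that $\|P_{\le0}W\|_\infty\to0$. Bernstein's inequalities give $|q'|\le Cp$ for $|z|\le1+1/p$. Thus $q^{-2}$ is analytic and uniformly bounded for $|z|\le1+c/p$, with some $c>0$. Its $j$th coefficient is $O(e^{-c'j/p})$ for some $c'>0$. Since $h-1/q$ is analytic and bounded, $|\widehat W(-j)|\le Cpe^{-c'j/p}$ for $j\ge0$. The terms with $j\ge p^2$ therefore contribute $o(1)$, and the others contribute $O(\lambda)$ by (d). This proves the claim.

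Consequently $W_+=W-P_{\le0}W$ has spectrum in $(p,\infty)$ and tends to zero uniformly. Put $y=z^{-2p}q^3W_+$. Then $y$ has spectrum in $(-p,\infty)$, $\|y\|_\infty\to0$, and with $b=z^p\bar q/q$,
\[
P_{\ge1}(yb^2/q)=P_{\ge1}(\bar q^{\,2}W_+)=P_{\ge1}(\bar q^{\,2}W)=h-1/q .
\]
By Theorem \ref{thm:test}, $q$ is the unique optimum for large $p$. Finally,
\[
\sigma_h(q)^2=1+\|q(h-1/q)\|_2^2\le1+\|q\|_\infty^2\,d_p(h)^2 .\qedhere
\]
\end{proof}

\begin{example}
For the MA(1) process $X_t=\epsilon_t+a\epsilon_{t-1}$ studied in \cite{GBR}, with $|a|<1$, Theorem \ref{thm:positive} applies with $\|1/h\|_\infty=1/(1-|a|)$. It applies equally to every ARMA process whose zeros and poles lie outside the closed unit disc.
\end{example}

At the boundary of the Dini--Lipschitz condition, almost all the growth in Theorem \ref{thm:generic} returns.

\begin{theorem}\label{thm:sharp}
For every $0<\gamma<1/2$ there is $h\in\cS$ with $\omega_h(t)=O(1/\log(1/t))$ such that, for infinitely many $p$, every optimal polynomial of order $p$ satisfies $\sigma_h(q_p)>\exp(p^\gamma)$.
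\end{theorem}

\begin{proof}
The main part of the proof establishes the following claim. There is $B=B(\gamma)$ such that, for every polynomial $h_0\in\cS$ with $\|h_0-1\|_\infty\le1/2$ and all sufficiently large $p$, some $h$ and $q$ as in Theorem \ref{thm:test} satisfy
\begin{equation}\label{eq:claim}
\|h-h_0\|_\infty<\frac B{\log p},\qquad\omega_h(t)\le p^2t,\qquad\sigma_h(q)>\exp(p^\gamma).
\end{equation}
Implied constants depend only on $\gamma$. The threshold for $p$ may also depend on $h_0$.

\emph{Step 1: the model.} Let $\tau=(1/2-\gamma)/5$ and $n=\lfloor p^\tau\rfloor$, so that $n^2\le p^{1/5}$. Let $\Lambda\sim\tau\log p$ be the normalizing sum of $\chi_{n,n^2}$. With an absolute constant $K\ge2$ chosen in Step 2, put
\begin{gather*}
x=(1-K/\Lambda)\chi_{n,n^2},\qquad\varphi=x/20,\qquad\rho=|\varphi|^2,\qquad\psi=\frac{\varphi}{(1-\varphi^2)^2},\\
f=(1-\varphi^2)^2(1-x^3)^2,\qquad a=h_0f .
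\end{gather*}
For $|z|\le1+1/(2\sqrt p)$ we have $|x|\le(1-K/\Lambda)e^{n^2/\sqrt p}\le1-1/\Lambda$. So Lemma \ref{lem:peak} applies with $N=p$ and $s=n^{-4}$. Write $u=\bar A/A$, so that $\xi=z^pu$. Since $\bar\varphi\xi\in zH^\infty$ has norm at most $1/20$,
\[
q=A+z^p\bar\varphi\bar A=A(1+\bar\varphi\xi)\in\cQ_p,\qquad b=\frac{z^p\bar q}{q}=\frac{\varphi+\xi}{1+\bar\varphi\xi}.
\]

On $\T$ we have
\begin{equation}\label{eq:slow}
|1/A|\le4|f|,\qquad|1/A-a|=O(\Lambda^{-2}),\qquad\frac{|\varphi|}{|A|}\,\big|u-f/\bar f\big|=O(\Lambda^{-2}).
\end{equation}
The first bound comes from the lemma. If $|1-z|\le n^{-3}$, then \eqref{eq:chi} gives $|1-x|\le K/\Lambda+1/n$. Hence $f=O(\Lambda^{-2})$, which gives the other two bounds there. Elsewhere $|U|\le2/n$, so
\[
1/A=a\,(1+O(1/n)),\qquad u=(h_0/\bar h_0)(f/\bar f)+O(1/n).
\]
Since $h_0(1)$ is real, the last bound in \eqref{eq:chi} gives $|\varphi|\,|h_0/\bar h_0-1|\le C(h_0)/n$. This is at most $\Lambda^{-2}$ for large $p$, and \eqref{eq:slow} follows.

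\emph{Step 2: the process.} On $\T$ put $\kappa=(1-\bar x^3)/(1-x^3)$ and
\[
v_0=\frac1{(1-\varphi^2)^2}\Big[\frac{\kappa^2-1}{\varphi^2}+2-\varphi^2-\frac f{\bar f}(2-\rho)\Big].
\]
This function is chosen so that
\begin{equation}\label{eq:v0}
f\Big[1+\frac f{\bar f}\,\psi\varphi(2-\rho)+v_0\varphi^2\Big]=(1-\bar x^3)^2 .
\end{equation}
To estimate it, note that
\[
\frac{\kappa^2-1}{\varphi^2}=\frac{400(\kappa+1)}{1-x^3}\cdot\frac{x^3-\bar x^3}{x^2},\qquad
\frac f{\bar f}=\bar\kappa^2\,\frac{(1-\varphi^2)^2}{(1-\bar\varphi^2)^2}.
\]
The quotient $(x^3-\bar x^3)/x^2$, taken to be $0$ at $x=0$, is a Lipschitz function of $x$ bounded by $6|\im x|$. Also $|\rho-\varphi^2|\le|\im x|$. By \eqref{eq:chi} there is a constant $C_0$, independent of $K$ and $\gamma$, with
\begin{equation}\label{eq:vbound}
|v_0|+\big|f/\bar f-1\big|\le\frac{C_0}{\Lambda|1-x^3|}\le\frac{C_0}K .
\end{equation}
The same formulas show that $v_0$ is Lipschitz on $\T$ with constant $O(n^2\Lambda^2)$. Its Fej\'er mean $v$ of degree $\lfloor p/4\rfloor$ therefore satisfies $\|v\|_\infty\le C_0/K$ and
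\begin{equation}\label{eq:vv}
\|v-v_0\|_\infty=O(n^2\Lambda^2p^{-1}\log p)=O(\Lambda^{-2}).
\end{equation}

Set
\[
y=(1+\bar\varphi\xi)^2(z^{-p}\psi+v).
\]
It has real Fourier coefficients, and its spectrum lies in $(-p,\infty)$ because $\psi(0)=0$. Since $\|y\|_\infty\le(1.05)^2(0.051+C_0/K)$, we can fix $K$ so that $\|y\|_\infty\le1/8$. Define $h$ by \eqref{eq:test}. Thus $h=1+P_{\ge1}G$, where $G=(1+yb^2)/q$.

\emph{Step 3: the estimates.} We use $z^{-p}=u\bar\xi$ and the identity
\[
\frac{(\varphi+\xi)^2}{1+\bar\varphi\xi}=\varphi^2+\varphi(2-\rho)\xi+\frac{(1-\rho)^2\xi^2}{1+\bar\varphi\xi}.
\]
They give $G=G_0+G_1$, where
\begin{align*}
G_0&=\frac1A\Big[z^{-p}\psi\varphi^2+1+u\psi\varphi(2-\rho)+v\varphi^2\Big],\\
G_1&=\frac\xi A\Big[\frac{u\psi(1-\rho)^2-\bar\varphi+v(1-\rho)^2\xi}{1+\bar\varphi\xi}+v\varphi(2-\rho)\Big].
\end{align*}

The bracket in $G_1$ has spectrum in $[-p/4-2n^2,\infty)$, so $G_1\in zH^\infty$. Since $\psi(1-\rho)^2-\bar\varphi=O(|\im x|)$, estimates \eqref{eq:slow}, \eqref{eq:vbound} and \eqref{eq:vv} give
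\[
|G_1|\le\frac C{|A|}\big(|\varphi|\,|u-1|+|\im x|+|v|\big)=O(1/\Lambda).
\]
Here the factor $|f|$ in the bound for $|1/A|$ cancels the denominator $|1-x^3|$ in \eqref{eq:vbound}.

By \eqref{eq:slow}, \eqref{eq:v0} and \eqref{eq:vv},
\[
G_0=z^{-p}h_0\varphi^3(1-x^3)^2+h_0(1-\bar x^3)^2+Z,\qquad\|Z\|_\infty=O(\Lambda^{-2}).
\]
For large $p$ the first term has no positive frequencies. The projection $P_{\ge1}$ of the second is exactly $h_0-1$, because $\bar x$ has spectrum below $-n$ and $n\ge\deg h_0$. These two terms and $G_0=G-G_1$ all have spectrum in $[-p,\infty)$, and hence so does $Z$. Therefore $P_{\ge1}Z=Z-P_{[-p,0]}Z=O(\Lambda^{-2}\log p)$. We conclude that
\[
h=h_0+G_1+P_{\ge1}Z=h_0+O(1/\log p),
\]
which is the first part of \eqref{eq:claim}.

By Lemma \ref{lem:peak}, \eqref{eq:chi} and Step 2, each of $z^p$, $1/A$, $u$, $x$ and $v$ is bounded on $\T$ and has derivative $O(p)$. The same is then true of $G$. The trigonometric polynomial $P_{\le0}G=P_{[-p,0]}G$ has derivative $O(p\log p)$ by Bernstein's inequality. This gives the second part. For the third, $q(1)\ge A(1)\ge\frac14e^{s\sqrt p}$ and $s\sqrt p\ge p^{\gamma+\tau}$. Apply \eqref{eq:point} with $\min_\T|h|\ge1/4$. The claim is proved.

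\emph{Step 4: iteration.} By persistence, all optimal polynomials of order $p$ have error greater than $\exp(p^\gamma)$ throughout a neighborhood of $h$. A Fej\'er mean of $h$ of high degree lies in that neighborhood and retains the first two bounds in \eqref{eq:claim}. So the claim can be applied repeatedly.

Starting from $h_0=1$, we obtain polynomials $h_k$, orders $p_k$ and radii $r_k>0$ with
\[
\|h_k-h_{k-1}\|_\infty\le B/\log p_k,\qquad\omega_{h_k}(t)\le p_k^2t,
\]
such that the conclusion of the theorem holds at order $p_k$ for every transfer function within uniform distance $r_k$ of $h_k$. We choose the orders so that
\[
2B/\log p_1\le1/2,\qquad p_{k+1}\ge p_k^2,\qquad2B/\log p_{k+1}<r_k .
\]
Then $\|h_k-1\|_\infty\le1/2$ at every stage. The limit $h$ lies in $\cS$ and satisfies $\|h-h_k\|_\infty\le2B/\log p_{k+1}<r_k$. So the conclusion holds for $h$ at every order $p_k$.

Given a small $t$, choose $k$ with $p_k\le t^{-1/4}<p_{k+1}$. Then
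\[
\omega_h(t)\le p_k^2t+\frac{4B}{\log p_{k+1}}\le\sqrt t+\frac{16B}{\log(1/t)} .\qedhere
\]
\end{proof}

Table \ref{tab} collects the results. In every row the right side of \eqref{eq:GBR} tends to $1$.

\begin{table}[h]
\caption{Error of the Predictor of the Optimal AR($p$) Model}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Transfer function & $\sigma_h(q_p)$ & Theorem\\
\midrule
Every outer $h\in H^2$ & at most $\exp(o(\sqrt p))$ & \ref{thm:upper}\\
Generic $h\in\cS$, given $\delta_p\to0$ & above $\exp(\delta_p\sqrt p)$ infinitely often & \ref{thm:generic}\\
Some $h\in\cS$ with $\omega_h(t)=O(1/\log(1/t))$, given $\gamma<1/2$ & above $\exp(p^\gamma)$ infinitely often & \ref{thm:sharp}\\
Every $h\in\cS$ with $\omega_h(t)=o(1/\log(1/t))$ & tends to $1$ & \ref{thm:positive}\\
Every $h\in\cS$ with absolutely summable coefficients & tends to $1$ & \ref{thm:positive}\\
\bottomrule
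\end{tabular}
\end{table}

\section{Conclusion}

We have found how far the prediction bound of \cite{GBR} extends to an optimal autoregression applied to the data. For a zero-free transfer function it survives, in the form \eqref{eq:positive}, under either the Dini--Lipschitz condition or absolute summability. Under continuity alone it fails generically, and $\exp(o(\sqrt p))$ is the best possible replacement.

Our examples use very large orders, and all our statements concern fits to a known process rather than to a finite sample. The optimality test relies on the numerator being constant. We leave open the corresponding questions for ARMA models in which both orders grow.

\end{document}
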